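# Adaptive Optimization with Descent at Every Measurement: The Sharp Threshold for Deterministic Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the tuning of $n\ge2$ parameters from one measurement of an unknown objective per iteration. The objective is bounded below, has an $L$-Lipschitz gradient, and is changed by exogenous signals by at most $\delta$ per iteration. The scheme of Kosmatopoulos and Papageorgiou decreases the measured objective above a gradient threshold that contains the errors of an approximator and of a predictor. We give a deterministic scheme that needs neither. After $O(n\ln n)$ start-up iterations, it decreases the measurement whenever the gradient norm exceeds a threshold of order $\sqrt{L\delta n\ln n}$. This requires that the exogenous signals change the gradient by at most $\sqrt{L\delta/(n\ln n)}$ per iteration, which holds for additive disturbances. No deterministic scheme that sees only the measurements has a threshold of smaller order, however long its start-up. For additive disturbances, a local start-up and a sufficiently large initial gap, we also determine, up to absolute constants, how many iterations such schemes need to reach a given gradient norm without an increase.

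**Keywords:** Adaptive Optimization, Transient Performance, Derivative-Free Optimization, Bounded Disturbances, Lower Bounds

## 1. INTRODUCTION

When a controller is tuned on a running plant, every parameter vector that is tested is also applied. At iteration $k$ one chooses $\theta_k\in\mathbb R^n$ and observes only
$$J_k=J(\theta_k,x_k),\tag{1}$$
where the function $J$ is unknown and $x_k$ collects the exogenous signals. The Kiefer–Wolfowitz method [4] and simultaneous perturbation [14] learn the gradient by trial perturbations. These may raise $J_k$ sharply, most of all when the gradient norm
$$B_k=|\nabla_\theta J(\theta_{k-1},x_k)|$$
is large.

Kosmatopoulos and Papageorgiou [7] proposed to screen the perturbations with a fitted model of $J$; see also [5, 6]. Their Theorem 1 states that $J_k<J_{k-1}$ whenever $B_k$ exceeds
$$\frac1{\alpha_k}\max\big\{c_kO(1)+O(N_k)+O(c_{\bar x}),\ \alpha_k^2O(1)+O(c_{\Delta x})\big\}.\tag{2}$$
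Here $\alpha_k,c_k$ are step-sizes, $N_k$ is the approximation error of the model class, $c_{\bar x}$ bounds the error in predicting $x_k$, and $c_{\Delta x}$ bounds $|x_k-x_{k-1}|$. The theorem assumes persistent excitation and bounded iterates, and it leaves the dependence on $n$ unspecified.

Later work on time-varying objectives bounds averaged or expected gradient norms. Examples are residual feedback [18] and the direct-search methods of Robert and Bianchin [12, 13]. For smoothness $L$, drift $\delta$ and initial gap $\Delta$, the latter methods reach expected gradient norm $\varepsilon$ in $O(nL\Delta/\varepsilon^2)$ measurements when $\varepsilon$ is at least of order $\sqrt{nL\delta}$. Finite differences have the same accuracy under bounded additive noise [1]. In all these methods a trial point may increase the objective. Safe black-box methods [15, 16] address fixed constraints, whereas here the permitted level falls with each measurement. The conditions for monotone improvement of Bunin, François and Bonvin [2] are expressed through the gradients of the plant.

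This paper determines the smallest threshold above which descent at every measurement can be guaranteed. We first give a scheme whose threshold has no counterpart of the first entry of the maximum in (2). It needs no model, prediction, excitation condition or boundedness of the iterates.

We then prove matching lower bounds for deterministic schemes. For additive disturbances the optimal threshold has order
$$\sqrt{L\delta\,n\ln n}.$$
Put $\rho=\varepsilon^2/(L\delta n\ln n)$. Suppose that $\rho$ and $L\Delta/\varepsilon^2$ exceed an absolute constant, and that the start-up stays within distance $\varepsilon/L$ of $\theta_0$. Then the optimal number of iterations for reaching $B_k<\varepsilon$ with no increase after the start-up has order
$$n\left(1+\frac{\ln n}{\ln(2+\rho)}\right)\frac{L\Delta}{\varepsilon^2}.\tag{3}$$

The logarithms are thus a real cost of guaranteed descent. Lower bounds of order $nL\Delta/\varepsilon^2$ are known for unrestricted methods with exact values, when $n$ exceeds $L\Delta/\varepsilon^2$ by a logarithmic factor [11, 17]. Our bound concerns monotone schemes only, but it holds for every $n\ge2$ and includes the effect of the disturbance.

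Section 2 gives the algorithm and the results. Sections 3 and 4 contain the proofs.

### 1.1 Notations

We write $f_k(\theta)=J(\theta,x_k)$, so that $B_k=|\nabla f_k(\theta_{k-1})|$. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $e_i$ is the $i$-th coordinate vector. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may differ between statements. Throughout, $n\ge2$. If $\delta=0$, then $\rho=\infty$ and the quotient of logarithms in (3) is zero.

## 2. THE PROPOSED ALGORITHM AND ITS DESCENT PROPERTIES

The design parameters are a step-size $\alpha>0$, an integer $p\ge1$ and a dead-zone level $\sigma\ge0$. Put
$$r=n^{1/(2p)},\qquad m=2n(p+1).$$
Time is divided into *cycles* $k=t+1,\dots,t+m$, where $t=0,m,2m,\dots$ Each cycle starts with a gradient estimate $\hat g$. In the first cycle, which is the start-up, $\hat g=0$. Set
$$G=\max\{|\hat g|,\sigma\},\qquad d=\begin{cases}\hat g/|\hat g|&\text{if }|\hat g|>\sigma,\\0&\text{otherwise,}\end{cases}\qquad z_k=\theta_t-(k-t)\alpha d.\tag{4}$$

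The coordinates $i=1,\dots,n$ are treated in turn, and each receives $p+1$ consecutive *probes* $j=0,\dots,p$. Probe $(i,j)$ occupies two iterations $k,k+1$, with $k$ odd:
$$\theta_k=z_k+he_i,\qquad \theta_{k+1}=z_{k+1},\qquad h=\frac{\alpha}{4b_{i,j}},\qquad q_{i,j}=\frac{2J_k-J_{k-1}-J_{k+1}}{2h}.\tag{5}$$
The scales are
$$b_{i,0}=1,\qquad b_{i,j+1}=\min\Big\{1,\ \max\Big\{\frac{b_{i,j}}r,\ \frac{|q_{i,j}|}G\Big\}\Big\},\tag{6}$$
where the last quotient is read as $1$ if $G=0$.

There is one exception, called a *reset*. If the value of $b_{i,p}$ given by (6) makes $\sum_{l\le i}b_{l,p}^2>8$, it is replaced by $n^{-1/2}$ before it is used. The estimate passed to the next cycle is $(q_{1,p},\dots,q_{n,p})$.

Every iteration moves by $-\alpha d$, and the resulting decrease pays for the probe. A probe must be long to measure a small partial derivative through the disturbance. But a long probe is safe only after that derivative is known to be small. Rule (6) therefore lengthens the probe gradually, so that each measurement certifies the next. The reset keeps the estimate accurate when the gradient is small.

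**Theorem 1.** Suppose that, for some $L>0$ and $\delta,\gamma\ge0$:

**(A1)** Every $f_k$ has an $L$-Lipschitz gradient and satisfies $f_k\ge J_*>-\infty$.

**(A2)** $|f_k(\theta)-f_{k-1}(\theta)|\le\delta$ for all $\theta$ and $k\ge1$.

**(A3)** $|\nabla f_k(\theta)-\nabla f_{k-1}(\theta)|\le\gamma$ for all $\theta$ and $k\ge1$.

Let $\Delta\ge J_0-J_*$, put
$$A=m(L\alpha+\gamma),\qquad \eta=A+\frac{4r\delta}{\alpha},\tag{7}$$
and let $\varepsilon\ge\sigma+20\eta$. Then the algorithm has the following properties.

(a) For every $k>m$ with $B_k\ge\varepsilon$,
$$J_k\le J_{k-1}-\tfrac13\alpha B_k .$$

(b) The first $k>m$ with $B_k<\varepsilon$ is at most $2m+3\Delta/(\alpha\varepsilon)$. Moreover, for every even $T\ge2$,
$$\frac1T\sum_{k=m+1}^{m+T}B_k\le\varepsilon+\frac{\Delta+m\delta}{\alpha T}.$$

(c) If $\sigma\ge16\eta$, then $J_k\le J_{k-1}+\alpha\varepsilon/4$ for all $k>m$. If also $\gamma=0$, then $B_k<\varepsilon$ for all sufficiently large $k$.

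**[Assumptions (A1)–(A3)]** The theorem is pathwise, so $x_k$ may depend on the past. In [7], $J$ is bounded below, and $J$ and its first two derivatives are uniformly continuous. A uniformly continuous function on Euclidean space with a uniformly continuous derivative has a bounded derivative. Hence the hypotheses of [7] imply (A1)–(A3), with $\delta$ and $\gamma$ proportional to $c_{\Delta x}$. For additive disturbances, $\gamma=0$. Parts (a) and (b) hold for every choice of the design parameters, so $L,\delta,\gamma$ need not be known.

**[Efficiency]** For $\sigma=0$, the threshold is
$$\frac{20}{\alpha}\big(mL\alpha^2+4r\delta+m\alpha\gamma\big).$$
This has the form of the second entry of (2) alone. The steps are not confined to $\{-\alpha,\alpha\}^n$ as in [7], but their length is at most $\alpha(1+\sqrt n/4)\le\alpha\sqrt n$. No descent is claimed in the first cycle, which stays within $\alpha\sqrt n/4$ of $\theta_0$. Some start-up is unavoidable, since the first move is made with no information about the gradient.

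**[Remaining in the small-gradient set]** Theorem 1 of [7] also asserts that the iterates eventually remain in the small-gradient set. We prove this only under the conditions of (c). In general we prove the averaged bound in (b).

Some restriction is necessary. Let $\partial J/\partial\theta_1=P(\theta_1)-x$, where $P(s)=s^3-3s$ on $[-3,3]$ and $P$ is nondecreasing outside this interval. Let $x_k$ sweep back and forth between $-4$ and $4$, as slowly as desired. To keep the gradient norm at most $1$ during an upward sweep, the first coordinate must pass from below $-2$ to above $2$. With steps of length at most $0.4$, it visits $[-1.2,-0.8]$, which requires $x>0$. Later it visits $[0.8,1.2]$, which requires $x<0$. So every scheme with such steps leaves the set infinitely often.

The next result gives the limits of what any deterministic scheme can guarantee. A *scheme* is a deterministic rule that starts at a fixed $\theta_0$ and computes $\theta_k$ from $J_0,\dots,J_{k-1}$. It may depend on all the constants of the problem. An *additive problem* has $f_k=f+x_k$, where $|x_k|\le\delta/2$ and $f$ is a $C^\infty$ function, bounded below, with an $L$-Lipschitz gradient. Such problems satisfy (A1)–(A3) with $\gamma=0$.

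For an integer $W\ge0$, put $\tau=\inf\{k>W:B_k<\varepsilon\}$. A scheme is *$\varepsilon$-monotone after $W$* if, on every additive problem,
$$J_k\le J_{k-1}\qquad\text{for }W<k<\tau .$$
This asks less than Theorem 1(a) delivers.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $L,\varepsilon>0$ and $\delta\ge0$, and let a scheme be $\varepsilon$-monotone after some $W$.

(a) Necessarily $\varepsilon\ge c\sqrt{L\delta n\ln n}$.

(b) Suppose that $|\theta_k-\theta_0|\le R$ for $k\le W$ on every additive problem, and let $\Delta\ge C(\varepsilon R+\varepsilon^2/L)$. Then there is an additive problem with $J_0-J_*\le\Delta$ on which
$$\tau-W\ge c\,n\left(1+\frac{\ln n}{\ln(2+\rho)}\right)\frac{L\Delta}{\varepsilon^2}.$$

**[Randomization]** If a randomized scheme is monotone for every outcome of its random choices, Theorem 2 applies to each outcome. The theorem does not cover guarantees that hold only with high probability.

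The next two propositions show that the algorithm attains the bounds of Theorem 2, and that (A3) can be dropped at the cost of one logarithm.

**Proposition 3.** There is an absolute constant $C$ with the following property. Assume (A1)–(A3), and let $\varepsilon>0$ satisfy $\rho\ge C$ and $\gamma\le\varepsilon/(Cn\ln n)$. Choose
$$p=\max\Big\{1,\Big\lceil\frac{\ln n}{\ln\rho}\Big\rceil\Big\},\qquad \alpha=\frac{\varepsilon}{108\,mL},\qquad\sigma=\frac{4\varepsilon}9 .$$
Then $\sigma\ge16\eta$ and $\varepsilon\ge\sigma+20\eta$, so Theorem 1 applies. The start-up has $W=m\le8n\ln n$ iterations and stays within $\varepsilon/L$ of $\theta_0$, and
$$\tau\le C\,n\left(1+\frac{\ln n}{\ln(2+\rho)}\right)\left(1+\frac{L\Delta}{\varepsilon^2}\right).$$

**Proposition 4.** Under (A1) and (A2) alone, parts (a) and (b) of Theorem 1 and the first assertion of (c) hold with $A$ in (7) replaced by
$$A=5mL\alpha+2(2+\log_2m)\sqrt{mL\delta}.$$

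**[Choice of Algorithm Parameters]** To obtain a small threshold when $\delta>0$, take $p=\lceil\ln n\rceil$, $\alpha=2\sqrt{r\delta/(mL)}$ and $\sigma=0$. Then $r\le\sqrt e$ and $m\le8n\ln n$, so
$$20\eta\le300\sqrt{L\delta n\ln n}+160\,\gamma\,n\ln n .$$
By Theorem 2(a), this has the optimal order whenever $\gamma\le\sqrt{L\delta/(n\ln n)}$. For a fixed objective of the class in [7], that condition holds once $c_{\Delta x}$ is small enough. For larger $\gamma$, Proposition 4 gives the threshold $C\sqrt{L\delta n}\,(\ln n)^{3/2}$. In that regime a gap of at most a factor $C\ln n$ remains. The numerical constants have not been optimized.

## 3. PROOFS OF THE UPPER BOUNDS

Each cycle ends at $\theta_{t+m}=z_{t+m}$. Hence $z_k$ is well defined for all $k\ge0$, and $|z_k-z_{k-1}|\le\alpha$. Put $g_k=\nabla f_k(z_k)$, with entries $g_{k,i}$. Put also $E=4r\delta/\alpha$, so that $\eta=A+E$.

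In every cycle,
$$n^{-1/2}\le b_{i,j}\le1,\qquad\sum_{i=1}^nb_{i,p}^2\le9.\tag{8}$$
The first bound follows from $b_{i,j}\ge r^{-j}$. For the second, the sum up to the last index that is not reset is at most $8$, and each later term equals $1/n$.

The coordinates are measured at different times. The first lemma shows that this costs no factor of $\sqrt n$.

**Lemma 5.** For all $k_1,\dots,k_n,l\in\{t,\dots,t+m\}$ and $t+2\le k\le t+m$,
$$\big|(g_{k_i,i})_{i=1}^n-g_l\big|\le A,\qquad\sqrt n\,|g_k-g_{k-2}|\le A/2,\qquad nL\alpha\le A/4.\tag{9}$$

*Proof.* We have $|g_k-g_{k-1}|\le L\alpha+\gamma$. The first difference in (9) equals
$$\sum_{k=t+1}^{t+m}P_k(g_k-g_{k-1}),$$
where $P_k$ is diagonal, with $i$-th entry $1$ if $l<k\le k_i$, $-1$ if $k_i<k\le l$, and $0$ otherwise. Since $|P_k|\le1$, the first bound follows. The other two follow from $m\ge4n$. ∎

**Lemma 6.** Put $u=4\delta/\alpha+2L\alpha$ and $w=\sqrt nL\alpha/8$. A probe $(i,j)$ at the odd time $k$ satisfies
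$$|q_{i,j}-g_{k,i}|\le ub_{i,j}+w,\qquad\text{where}\quad ru\le E+\frac A2,\quad\sqrt n\,w\le\frac A{32}.\tag{10}$$
In every cycle after the first, for $t<k\le t+m$,
$$|\hat g-g_t|\le3E+\tfrac{81}{32}A,\qquad|\hat g-g_k|\le4\eta,\qquad\big||\hat g|-B_k\big|\le4\eta.\tag{11}$$

*Proof.* By (A2), $J_{k\pm1}$ is within $\delta$ of $f_k(z_k\mp\alpha d)$. Expand $f_k$ at $z_k$. The terms linear in $d$ cancel, and
$$|2J_k-J_{k-1}-J_{k+1}-2hg_{k,i}|\le2\delta+L\alpha^2+Lh^2 .$$
Divide by $2h$ and use $h=\alpha/(4b_{i,j})\le\alpha\sqrt n/4$. This gives the error bound in (10). The bounds on $u$ and $w$ follow from $r\le n$ and (9).

Apply (8), (9) and (10) to the last probes of the coordinates in the preceding cycle. This gives
$$|\hat g-g_t|\le3u+\sqrt n\,w+A\le3E+\tfrac{81}{32}A .$$
Next, $|g_k-g_t|\le A$ by (9), and
$$|\nabla f_k(\theta_{k-1})-g_k|\le L\alpha(1+\sqrt n/4)\le A/4 .$$
Since $\frac{81}{32}+1+\frac14<4$, the rest of (11) follows. ∎

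**Lemma 7.** Consider a cycle after the first in which $G\ge16\eta$. No reset occurs in it. For each odd $k$ in the cycle, both $J_k-J_{k-1}$ and $J_{k+1}-J_k$ are at most
$$\alpha\Big(-\langle g_k,d\rangle+\frac{G+5\eta}4\Big).\tag{12}$$

*Proof.* Let $a_i$ be $w$ plus the largest $|g_{k,i}|$ over the odd times $k$ at which coordinate $i$ is probed. By (9)–(11),
$$|a|\le\frac A{32}+A+|g_t|\le G+4\eta\le\frac54G .$$
Since $u/G\le1/(2r)$, (10) gives
$$\frac{|q_{i,j}|}G\le\frac{a_i}G+\frac{b_{i,j}}{2r}\le\max\Big\{\frac{2a_i}G,\frac{b_{i,j}}r\Big\}.$$
Induction in (6) yields $b_{i,p}\le\max\{n^{-1/2},2a_i/G\}$. The squares of these bounds sum to at most $1+25/4<8$. Thus no reset occurs.

We claim that a probe $(i,j)$ at time $k$ satisfies
$$|g_{k,i}|\le b_{i,j}(G+4\eta).\tag{13}$$
If $b_{i,j}=1$, this follows from (11). Otherwise $j\ge1$, and (6) gives $|q_{i,j-1}|\le Gb_{i,j}$ and $b_{i,j-1}\le rb_{i,j}$. Using also $1\le\sqrt n\,b_{i,j}$, we obtain
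$$\begin{aligned}|g_{k,i}|&\le|q_{i,j-1}|+ub_{i,j-1}+w+|g_k-g_{k-2}|\\&\le b_{i,j}\big(G+ru+\sqrt n\,w+A/2\big)\le b_{i,j}(G+2\eta).\end{aligned}$$
This proves (13).

By (A2) and expansion of $f_k$ at $z_k$, each of the two increments is at most
$$-\alpha\langle g_k,d\rangle+h|g_{k,i}|+\delta+\tfrac L2(h^2+\alpha^2).$$
The second term is at most $\alpha(G+4\eta)/4$ by (13). The third is at most $\alpha E/4$, and the fourth is at most $nL\alpha^2\le\alpha A/4$. ∎

*Proof of Theorem 1.* In a cycle after the first with $d\ne0$, we have $G=|\hat g|$ and $\langle g_k,d\rangle\ge|\hat g|-4\eta$. If also $G\ge16\eta$, Lemma 7 shows that every iteration of the cycle satisfies
$$J_k-J_{k-1}\le\frac\alpha4\big(21\eta-3|\hat g|\big).\tag{14}$$

(a) If $B_k\ge\varepsilon$, then $|\hat g|\ge B_k-4\eta\ge\sigma+16\eta$, so (14) applies. Since $\eta\le B_k/20$,
$$J_k-J_{k-1}\le\frac\alpha4(33\eta-3B_k)\le-\frac{27}{80}\alpha B_k\le-\frac13\alpha B_k .$$

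(b) The first cycle has $d=0$, so $\theta_m=\theta_0$ and $J_m-J_*\le\Delta+m\delta$. By (a), the first $k>m$ with $B_k<\varepsilon$ is at most $m+1+3(\Delta+m\delta)/(\alpha\varepsilon)$. The stated bound follows because $\delta\le\alpha\varepsilon/80$.

For odd $k>m$ we have $\langle g_k,d\rangle\ge|\hat g|-\sigma-4\eta$, whether or not $d=0$. Together with (11), this gives
$$J_{k+1}-J_{k-1}\le2\delta+L\alpha^2-2\alpha\langle g_k,d\rangle\le\alpha(2\varepsilon-B_k-B_{k+1}).$$
Summing over $k=m+1,m+3,\dots,m+T-1$ proves the averaged bound.

(c) Lemma 7 now applies to every cycle after the first. If $d=0$, then $G=\sigma$ and (12) is at most $\alpha\varepsilon/4$. If $d\ne0$, the right side of (14) is negative.

Suppose also that $\gamma=0$. Then $g_k=\nabla f_0(z_k)$. In a cycle with $d\ne0$, each iteration lowers $f_0(z_k)$ by at least $\alpha(12\eta-L\alpha/2)\ge11\alpha\eta$. In the other cycles $z_k$ does not move. Since $f_0$ is bounded below, only finitely many cycles have $d\ne0$. Afterwards $B_k\le\sigma+4\eta<\varepsilon$. ∎

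*Proof of Proposition 3.* For $\rho\ge e$ we have
$$m\le8n\ln n,\qquad m\le4n(1+\ln n/\ln\rho),\qquad r\le\sqrt\rho .$$
By the choice of $\alpha$, $mL\alpha=\varepsilon/108$. Also $m\gamma\le8\varepsilon/C$. Finally, $E=0$ if $\delta=0$, and otherwise
$$E=\frac{432\,rmL\delta}{\varepsilon}\le\frac{3456\,\varepsilon}{\sqrt\rho}.$$
For large $C$ we thus have $\eta\le\varepsilon/36$, which gives both inequalities involving $\sigma$. The start-up radius is at most $\alpha\sqrt n/4\le\varepsilon/L$. Theorem 1(b) gives $\tau\le2m+324\,mL\Delta/\varepsilon^2$. It remains to use $\ln(2+\rho)\le2\ln\rho$. ∎

*Proof of Proposition 4.* The assertions in question use (A3) and the value of $A$ only through (9). It therefore suffices to prove (9) for the new $A$.

The function $f_k-f_l$ is bounded by $|k-l|\delta$ and has a $2L$-Lipschitz gradient. A central difference of length $h$ bounds its gradient by $|k-l|\delta/h+Lh$. Optimizing over $h$ gives
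$$|g_k-g_l|\le L\alpha|k-l|+2\sqrt{L\delta|k-l|}.\tag{15}$$
The last two bounds in (9) follow, since $m\ge4n$.

For the first we use the dyadic chaining of the Rademacher–Menshov inequality. Take $t=0$, and round each $k_i$ down to a multiple of $2^j$, for $j=0,1,\dots$ in turn. Passing from $j$ to $j+1$ either leaves the $i$-th sampled entry unchanged, or changes it by the $i$-th entry of the increment of $g$ over a dyadic interval of length $2^j$. There are at most $m/2^j$ such intervals in $[0,m]$. By (15), the whole vector changes by at most
$$\sqrt{m/2^j}\,\big(L\alpha2^j+2\sqrt{L\delta2^j}\big)=L\alpha\sqrt{m2^j}+2\sqrt{mL\delta}.$$
Summing over $0\le j\le\log_2m$ gives
$$\big|(g_{k_i,i})_i-g_0\big|\le4mL\alpha+2(1+\log_2m)\sqrt{mL\delta}.$$
Adding the bound (15) for $|g_l-g_0|$ completes the proof. ∎

## 4. PROOF OF THE LOWER BOUNDS

We use a resisting oracle [10], and we hide one direction per stage as in [3, 11]. Each stage is a barrier that a monotone scheme cannot pass while its measurements are consistent with a long hidden vector $v$ and with $-v$. Monotonicity limits how sensitive a measurement may be to $v$. The disturbance then limits how much that measurement reveals. Throughout this section, $N=n-1$.

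### 4.1 Two geometric lemmas

The first lemma adapts Morgenstern's determinant argument for linear circuits with bounded coefficients [9].

**Lemma 8.** There is an absolute $N_0$ such that the following holds for $N\ge N_0$ and $1\le\nu\le2N^2$. Let $w_1,\dots,w_\nu\in\mathbb R^N$, and define
$$P_0=\{v:|v|\le4\},\qquad P_j=\{v\in P_{j-1}:|\langle w_j,v\rangle|\le1\}.$$
Suppose that $|\langle w_j,v\rangle|\le\kappa_j$ on $P_{j-1}$, where $\kappa_j\ge1$ and $\sum_j\ln\kappa_j<\frac N8\ln N$. Then $P_\nu$ contains a vector of norm $2$.

*Proof.* Rescale so that $P_0$ is the unit ball and the required norm is $1/2$. The polar of $P_j$ is
$$Q_j=\operatorname{conv}\big(P_0\cup\{\pm w_1,\dots,\pm w_j\}\big),$$
so the hypothesis says that $w_j\in\kappa_jQ_{j-1}$.

Let $V_j$ be the largest absolute determinant of $N$ vectors from $Q_j$. Then $V_0=1$. The absolute determinant is convex in each column, so $V_j$ is attained with columns in $P_0\cup\{\pm w_1,\dots,\pm w_j\}$. At most one of these columns is $\pm w_j$. Hence $V_j\le\kappa_jV_{j-1}$, and $V_\nu<N^{N/8}$.

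Suppose that $P_\nu$ has no vector of norm $1/2$. By homogeneity, $\max_j|\langle w_j,v\rangle|\ge2|v|$ for all $v$. Let $H$ be a subspace of dimension at least $N/2$, with orthogonal projection $\Pi_H$. Let $\xi$ be a standard Gaussian vector in $H$. The bound $\mathbb E|\xi|\ge\sqrt{2\dim H/\pi}$ and the usual bound for Gaussian maxima give
$$\sqrt N\le2\,\mathbb E|\xi|\le\mathbb E\max_j|\langle w_j,\xi\rangle|\le\sqrt{2\ln(2\nu)}\,\max_j|\Pi_Hw_j| .$$
For $N\ge N_0$, some $w_j$ therefore has $|\Pi_Hw_j|\ge N^{1/4}$.

We can thus choose $\lceil N/2\rceil$ of the $w_j$ in succession, each at distance at least $N^{1/4}$ from the span of the earlier ones. Complete them with an orthonormal basis of their orthogonal complement. The resulting absolute determinant is at least $N^{N/8}$, a contradiction. ∎

The second lemma uses the regularization of Lasry and Lions [8].

**Lemma 9.** For every finite nonempty $Y\subset\mathbb R^N$ there is a $C^\infty$ function $\chi$ that equals $1$ on $Y$, vanishes where $\operatorname{dist}(y,Y)\ge18$, and satisfies $|\nabla\chi|\le1/(2\pi)$ and $|\nabla^2\chi|\le C_0$.

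*Proof.* Put
$$U_1(y)=\inf_{y'}\Big\{\operatorname{dist}(y',Y)+\tfrac14|y-y'|^2\Big\},\qquad U_2(y)=\sup_{y'}\Big\{U_1(y')-\tfrac12|y-y'|^2\Big\}.$$
Both functions are $1$-Lipschitz, and $|U_2-\operatorname{dist}(\cdot,Y)|\le1$. The function $U_2(y)+|y|^2/2$ is convex, as a supremum of affine functions. Likewise $U_1(y)-|y|^2/4$ is concave. Hence
$$U_2(y)-\tfrac12|y|^2=\sup_{y'}\Big\{U_1(y')-\tfrac14|y'|^2-\big|y-\tfrac12y'\big|^2\Big\}$$
is concave, as a partial supremum of a jointly concave function.

Mollify $U_2$ with a kernel supported in the unit ball. The result $U$ satisfies $|\nabla U|\le1$, $|\nabla^2U|\le1$ and $|U-\operatorname{dist}(\cdot,Y)|\le2$. Take $\chi=\varphi(U)$, where $\varphi$ is a fixed smooth function with $\varphi=1$ on $(-\infty,2]$, $\varphi=0$ on $[16,\infty)$ and $|\varphi'|\le1/(2\pi)$. ∎

### 4.2 The hard objectives

Write $\theta=(s,y)\in\mathbb R\times\mathbb R^N$, and take $\theta_0=0$. Fix $C^\infty$ functions $\psi,\omega,\beta$ on $\mathbb R$ such that:

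- $0\le\psi\le8$, $|\psi'|\le1/2$, $\psi=0$ outside $(1,45)$, and $\psi=8$ on $[20,25]$;
- $0\le\omega'\le1$, $\omega=0$ on $(-\infty,22]$, and $\omega=\pi/6$ on $[23,\infty)$;
- $\beta\ge0$, $\beta=0$ on $(-\infty,0]$, and $\beta(s)=s$ on $[1,\infty)$.

A *layer at $a$* is a function
$$\psi(s-a)\sin\big(\omega(s-a)+\zeta(y)\big),\tag{16}$$
where $\zeta$ is $C^\infty$, $\frac12\le|\nabla\zeta|\le5$ and $|\nabla^2\zeta|\le\pi C_0$.

Given $R\ge0$ and $S\ge2R+46$, the *positions* are the numbers $a=2R+1+45i$, $i=0,1,\dots$, with $a+45\le S$. A *layered function* is $-s+\beta(s-S)$ plus layers at some distinct positions.

Every layered function $f$ satisfies
$$f\ge\max\{-s-8,\,-S-9\}\ \text{ everywhere},\qquad f\le-s+8\ \text{ and }\ |\nabla f|>\tfrac15\ \text{ for }s\le S.\tag{17}$$
Only the gradient bound inside a layer needs an argument. Let $\Theta$ be the argument of the sine in (16). Then
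$$\partial_sf=-1+\psi'\sin\Theta+\omega'\psi\cos\Theta,\qquad|\psi\cos\Theta|\le2|\nabla_yf| .$$
Hence $\frac12\le|\partial_sf|+2|\nabla_yf|\le\sqrt5\,|\nabla f|$.

The layers have disjoint supports. So there is an absolute constant $L_0$ that bounds the Hessian of every layered $f$, and of $f+18\beta(s-s')$ for every $s'$. By rescaling the parameters and the objective, we may assume that
$$\varepsilon=\tfrac15,\qquad L=L_0 .$$
This preserves $\rho$, $L\Delta/\varepsilon^2$ and $\varepsilon R/\Delta$.

Fix a scheme that is $\varepsilon$-monotone after $W$, and write $\theta_k=(s_k,y_k)$. Let $R$ bound $|s_0|,\dots,|s_W|$ when the scheme receives the answers $J_k=-s_k$. Such an $R$ always exists. In part (b) the given $R$ will do, since these answers are produced by $-s+\beta(s-S')$ for large $S'$.

Call a run *regular* if $f$ is layered, $|x_k|\le\delta/2$ for all $k$, and $x_k=0$ for $k\le W$. In a regular run, $J_k=-s_k$ and $|s_k|\le R$ for $k\le W$. Put $\bar s_k=\max_{l\le k}s_l$.

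**Lemma 10.** In a regular run, let $k>W$ and $\bar s_{k-1}\le S$. Then $\tau>k$, $J_k\le J_{k-1}\le\dots\le J_W$, and
$$s_k\le\max\{\bar s_{k-1},2R\}+1 .$$

*Proof.* The first two assertions follow from (17) and the monotonicity of the scheme. Suppose that the third fails. Put $s'=\max\{\bar s_{k-1},R\}$ and $t=s_k-s'>1$.

Replace $f$ by $f+18\beta(s-s')$, and replace $x_k$ by $\delta/2$. This changes neither the measurements nor the gradients at $\theta_0,\dots,\theta_{k-1}$. The scheme therefore chooses the same $\theta_k$ and must again avoid an increase. By (17),
$$-s'-8+17t+\delta/2\le J_{k-1}.$$

If $\bar s_{k-1}>R$, this maximum was attained after time $W$. Then $J_{k-1}\le-s'+8+\delta/2$, which contradicts $t>1$. Otherwise $s'=R$ and $t>R+1$, while $J_{k-1}\le J_W\le R$. This is again a contradiction. ∎

### 4.3 The cost of one layer

Call a positive integer $M$ *admissible* if $M\le N$, or if $\delta>0$, $N\ge N_0$, $M\le N^2$ and
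$$7M+j\ln\frac{276}{j\delta}<\frac N8\ln N\qquad\text{for }j=0,\dots,M.\tag{18}$$
For $j=0$ the second term is read as zero.

**Lemma 11.** Let $M$ be admissible and let $a$ be a position. Consider a regular run whose function $f$ has layers only at positions below $a$. Suppose that $k_0$ is the first time with $s_{k_0}>a$, and that $x_{k_0}=0$. Then $M\delta\le46$. Moreover, one can add a layer at $a$ and change $x_{k_0+1},\dots,x_{k_0+M}$ so that the new run is regular, agrees with the old one up to time $k_0$, and has $\bar s_{k_0+M}<a+23$.

*Proof.* Lemma 10 gives $s_{k_0}\le a+1$. Hence no layer at $a$ affects the run up to time $k_0$.

*Step 1: the answers.* Put
$$F(s,y)=f(s,y)+\psi(s-a)\sin\omega(s-a).$$
Continue the scheme for $M$ iterations after $k_0$, answering each point with the value of $F$. For the rest of the proof, count time from $k_0$. This defines points $(s_j,y_j)$ and values $F_j$ for $0\le j\le M$, with $F_0=-s_0<-a$. Put
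$$\psi_j=\psi(s_j-a),\qquad\omega_j=\omega(s_j-a),\qquad D_j=F_{j-1}-F_j .$$
We shall show that some regular run produces these answers.

*Step 2: the candidate layers.* Join two indices in $\{1,\dots,M\}$ if their points $y_j$ are at distance at most $64$. In each connected component choose a rooted spanning tree. Let $\tilde y_j$ be $y_j$ minus the point at the root of its component. For each component $\Gamma$, let $\chi_\Gamma$ be the function that Lemma 9 gives for its points. These functions have disjoint supports.

For $1\le|v|\le4$, put
$$\zeta_v(y)=\langle v,y\rangle+\sum_\Gamma t_\Gamma\chi_\Gamma(y),$$
where $t_\Gamma\in[-\pi,\pi]$ makes $\zeta_v$ a multiple of $2\pi$ at the root of $\Gamma$. Then $|\nabla\zeta_v-v|\le1/2$ and $|\nabla^2\zeta_v|\le\pi C_0$, so $\zeta_v$ defines a layer at $a$. Let $f^v$ be $f$ plus this layer. For $1\le j\le M$,
$$f^v(s_j,y_j)-F_j=\psi_j\big[\sin(\omega_j+\langle v,\tilde y_j\rangle)-\sin\omega_j\big].\tag{19}$$

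Define the symmetric convex sets
$$K_0=\big\{v:|v|\le4,\ |\langle v,\tilde y_l\rangle|\le\tfrac12\text{ for }1\le l\le M\big\},\qquad K_j=\big\{v\in K_{j-1}:\psi_j|\langle v,\tilde y_j\rangle|\le\delta/2\big\}.$$
If $v\in K_j$ and $|v|\ge1$, the differences (19) up to time $j$ are at most $\delta/2$ in absolute value. Disturbances can cancel them. So a regular run on $f^v$ produces the answers $F_1,\dots,F_j$.

*Step 3: induction.* We prove the following for $j=0,\dots,M$.

(i) For $1\le l\le j$, we have $D_l\ge\delta/2$, $s_l<a+23$, and $\psi_l|\langle v,\tilde y_l\rangle|\le6D_l$ for all $v\in K_{l-1}$.

(ii) $K_j$ contains a vector of norm $2$.

For $j=0$, assertion (i) is empty. We first show that (i) implies (ii) for the same $j$. If $M\le N$, the vectors $\tilde y_l$ span a proper subspace, since they vanish at the roots. Any vector of norm $2$ orthogonal to this subspace lies in $K_j$.

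If $M>N$, apply Lemma 8 to the constraints that define $K_j$. Impose those of $K_0$ first, with parents before children. The constraint for a root is trivial. For any other index $l$, the constraint for its parent gives $|\langle v,\tilde y_l\rangle|\le\frac12+4\cdot64$. So each of these constraints has factor $\kappa=513<e^7$. By (i), the remaining constraints have factors $12D_l/\delta\ge1$.

Since $s_j<a+23$, we have $F_j\ge-a-23$. Indeed, $F\ge-a-8$ for $s\le a$, and $F\ge-s$ for $a<s<a+23$. Therefore
$$\sum_{l\le j}D_l=F_0-F_j\le23.\tag{20}$$
By concavity of the logarithm, the logarithms of all the factors sum to at most the left side of (18). Lemma 8 gives (ii).

Next we show that (i) and (ii) for $j-1$ imply (i) for $j$. Take $v\in K_{j-1}$ with $|v|\ge1$, and choose its sign so that $\langle v,\tilde y_j\rangle\in[0,\frac12]$. Consider the regular run on $f^v$ that produces $F_1,\dots,F_{j-1}$ and has disturbance $\delta/2$ at time $j$. Lemma 10 gives
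$$f^v(s_j,y_j)+\delta/2\le F_{j-1}.$$
The cosine is at least $1/2$ on $[0,\frac\pi6+\frac12]$, so (19) yields
$$\tfrac12\psi_j|\langle v,\tilde y_j\rangle|+\tfrac12\delta\le D_j.\tag{21}$$
Such a $v$ exists by (ii), and hence $D_j\ge\delta/2$.

Now let $v\in K_{j-1}$ be arbitrary, and let $v_0\in K_{j-1}$ have norm $2$. One of the vectors $(v\pm v_0)/2\in K_{j-1}$ has norm at least $1$. Applying (21) to it and to $v_0$ gives $\psi_j|\langle v,\tilde y_j\rangle|\le6D_j$.

It remains to bound $s_j$. By Lemma 10, the running maximum of $s$ grows by at most $1$ at each of the times $1,\dots,j$. Suppose that $s_j\ge a+23$. Then $s_j<a+24$, so $F_j=-s_j+4>-a-20$. Some earlier time $l$ has $s_l\in[a+21,a+22]$, and there $F_l=-s_l\le-a-21$. This is impossible, because $D_1,\dots,D_j\ge0$. The induction is complete.

*Step 4: conclusion.* A vector of norm $2$ in $K_M$ gives the required run. Finally, (i) and (20) give $M\delta/2\le23$. ∎

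### 4.4 Proof of Theorem 2

(a) We may assume $\delta>0$. Take $S=2R+46$ and $a=2R+1$, and consider the regular run with no layers and no disturbances. While $k>W$ and $\bar s_{k-1}\le a$, apply Lemma 10 with $x_k$ changed to $\delta/2$. It shows that the undisturbed run satisfies $J_k\le J_{k-1}-\delta/2$. Since $f$ is bounded below, the run eventually passes $a$. By Lemma 11, every admissible $M$ satisfies $M\delta\le46$.

Taking $M=1$ gives $\delta\le46$. Now let $N\ge N_0$. For every $j$,
$$j\ln\frac{276}{j\delta}\le\frac{276}{e\delta}\le\frac{102}\delta .$$
If $7+424/\delta<\frac N8\ln N$, then $M=\lfloor46/\delta\rfloor+1$ would be admissible, which is impossible. Hence
$$\frac{424}\delta\ge\frac N8\ln N-7 .$$
Together with $\delta\le46$, this gives $1/\delta\ge c\,n\ln n$ for all $n\ge2$. Since $\rho=1/(25L_0\delta n\ln n)$, it follows that $\rho$ is bounded below by an absolute constant. This is (a).

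(b) We first find an admissible $M$ with
$$M\ge c\,n\Big(1+\frac{\ln n}{\ln(2+\rho)}\Big).\tag{22}$$
If $\delta=0$ or $N<N_0$, take $M=N$.

Otherwise put $X=276/\delta$. Then $X\le C_1\rho N\ln N$ for an absolute $C_1\ge1$. Put
$$\Lambda=16C_1(2+\rho),\qquad M'=\Big\lfloor\frac{N\ln N}{16(7+\ln\Lambda)}\Big\rfloor .$$
For $j\le M'$,
$$j\ln\frac Xj\le j\ln\Lambda+\frac X{e\Lambda}<M'\ln\Lambda+\frac N{16}\ln N .$$
So $M'$ satisfies (18), and $M=\max\{N,M'\}$ is admissible and satisfies (22).

Take $S=\Delta-32$. By (17) and $\delta\le46$, every regular run has $J_0=0$ and $f_k\ge-S-9-23=-\Delta$. If the constant $C$ in the theorem is large enough, then $S\ge2R+46$ and the number of positions is
$$I=\Big\lfloor\frac{S-2R-1}{45}\Big\rfloor\ge\frac\Delta{100}.$$

Start with no layers and no disturbances, and treat the positions in increasing order. If the current run never passes the current position $a$, then $\tau=\infty$ by Lemma 10, and we are done. Otherwise apply Lemma 11. The new run stays below $a+23$ up to time $k_0+M$, and its later disturbances are still zero. It can therefore pass the next position only after that time, and the construction can be repeated.

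After the last position we have a single additive problem on which $s_k\le S$ for all $k\le W+IM$. Lemma 10 gives $\tau-W\ge IM$. Using (22) and undoing the normalization proves (b). ∎
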